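# Symmetry Replaces Compactness in the Convergence of Generative Adversarial Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Bousquet and Chaudhuri proved that on a compact sample space, minimizing an adversarial divergence forces weak convergence to its set of minimizers. On $\mathbb R^d$ this can fail, because the generator may send mass to infinity unnoticed. Known remedies assume that the discriminators vanish at infinity, or that they approximate or dominate prescribed functions.

We show that symmetry can take the place of these assumptions. Suppose the objective matches the moments of a class of bounded continuous functions that is closed under translations, and also under rotations ($d\ge2$) or contractions. Then the convergence theorem holds on $\mathbb R^d$ whenever the sets of minimizers are compact, and in particular whenever the divergence is strict. We determine exactly which families of linear flows can serve as the symmetry. Under similarity or affine symmetry in dimension $d\geq2$, any single non-constant discriminator also yields a rate, with optimal exponent $1/d$ or $2/(d+1)$ respectively.

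## 1 Introduction

A generative adversarial network (GAN) fits a target distribution by minimizing the best score that a family of discriminators can achieve against the generator. This is useful only if a nearly minimal score means that the generated distribution is close to an optimal one. Liu, Bousquet and Chaudhuri [5] established this for a large class of objectives, the *adversarial divergences*, when the sample space is a compact metric space.

Two questions arise when the data live in $\mathbb R^d$. The first is whether convergence survives. In general it does not, even if the target is the unique minimizer [12], and existing positive results [2, 12, 14, 16] constrain the shape of the discriminators or of their span. The second is how fast the convergence is, when we know nothing about the activation functions or the tails of the generator.

We answer both questions in terms of the symmetries of the discriminator class. These can often be read off the architecture, since translating, shrinking or rotating the input of a network only changes the parameters of its first layer.

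Section 4 treats convergence. Our main result, Theorem 7, extends Theorem 10 of [5] to closed subsets of $\mathbb R^d\times K$ with $K$ compact, and recovers it when $d=0$. On $\mathbb R^d$, it shows that a symmetric moment-matching objective can fail in only one way: it cannot tell some distribution from its translates along a line. We also show that a family of linear flows gives this guarantee if and only if the flows have no common nonzero fixed vector.

Section 5 treats rates. We bound the bounded Lipschitz distance by a power of the discrepancy over copies of one arbitrary non-constant bounded continuous function, and show that the power is best possible. Proofs are in the appendices.

## 2 Notations

We write $C_b(X)$ for the bounded continuous real functions on a metric space $X$, and $\mathcal P(X)$ for its Borel probability measures with the weak topology. We abbreviate $\int v\,d\mu$ to $\mu(v)$.

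On $\mathbb R^d$, $\mu^z$ is the translate of $\mu$ by $z$, $B(\xi,r)$ is an open ball, and $\mathbb S$ is the unit sphere. Weak convergence is metrized by
$$d_{\rm BL}(\mu,\nu)=\sup\{|\mu(g)-\nu(g)|:\ \|g\|_\infty\le1,\ \mathrm{Lip}(g)\le1\}.$$

The Fourier transform is $\hat\varphi(\xi)=\int e^{-i\xi\cdot x}\varphi(x)\,dx$. For an open set $U$, $\mathscr S(U)$ is the set of complex Schwartz functions whose Fourier transform has compact support in $U$. Positive constants $c,C$ may change from line to line.

## 3 General Framework

The first two definitions come from [5].

**Definition 1 (Adversarial divergence).** An adversarial divergence over $X$ is a function $\tau(\mu\|\nu)=\sup_{f\in\mathcal F}(\mu\otimes\nu)(f)$, where $\emptyset\ne\mathcal F\subseteq C_b(X^2)$. For a target $\mu^*$, the set of minimizers of $\tau(\mu^*\|\cdot)$ is $\mathrm{OPT}_{\tau,\mu^*}$. We call $\tau$ *strict* if this set is always $\{\mu^*\}$. A sequence $(\mu_n)$ is *minimizing* if $\tau(\mu^*\|\mu_n)\to\inf_\nu\tau(\mu^*\|\nu)$.

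**Definition 2 (Convergence).** We call $\tau$ *convergent at* $\mu^*$ if $\mathrm{OPT}_{\tau,\mu^*}$ is nonempty and every minimizing sequence eventually lies in each open set containing it.

This is the same as convergence in the quotient space $\mathcal P(X)/\mathrm{OPT}_{\tau,\mu^*}$. Theorem 10 of [5] says that over a compact metric space, every adversarial divergence is convergent at every target.

Next we name the moments that an objective enforces.

**Definition 3 (Features and matching).** A function $v\in C_b(X)$ is a *feature* of $\tau$ if $\mu_n(v)\to\mu^*(v)$ for every target and every minimizing sequence. We say that $\tau$ *matches* a nonempty class $\mathcal V$ of features if, for every target,
$$\mathrm{OPT}_{\tau,\mu^*}=\{\mu:\ \mu(v)=\mu^*(v)\text{ for all }v\in\mathcal V\}.$$

Common objectives have this property however their discriminators' features are restricted.

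**(a) Integral probability metrics (IPMs).** The divergence $\sup_{v\in\mathcal V}|\mu(v)-\nu(v)|$ matches both $\mathcal V$ and its span. This covers Wasserstein-GAN and MMD-GAN with a bounded continuous kernel.

**(b) $f$-GAN with a linear last layer.** Here $\tau(\mu\|\nu)=\sup_{u\in\mathcal U}\{\mu(u)-\nu(f^*\circ u)\}$. As in [5], assume $f^*(s)\ge s$, with equality at an interior point $x_0$ of the domain where $f^*$ is differentiable. Suppose $\mathcal U\subseteq\mathrm{span}(\mathcal V\cup\{1\})$, and for each $v\in\mathcal V$ we have $x_0+tv\in\mathcal U$ when $|t|$ is small. Then $\tau\ge0$, with equality when the moments agree. Moreover,
$$\tau(\mu\|\nu)\ge t\,(\mu(v)-\nu(v))-o(|t|)\qquad(t\to0),\tag{1}$$
uniformly in $\mu,\nu$. Taking both signs of $t$ shows that $v$ is a feature, so $\tau$ matches $\mathcal V$.

**(c) The original GAN with a linear logit layer.** With $\ell(s)=-\log(1+e^{-s})$, the score of a logit $u$ is $\ell(u(x))+\ell(-u(y))$. Since $\ell$ is concave with tangent $-\log2+s/2$ at $0$, the argument in (b) applies with $x_0=0$.

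The last two definitions concern only the class $\mathcal V$.

**Definition 4 (Symmetric class).** Let $\mathcal A$ be a nonempty set of real $d\times d$ matrices. A class $\mathcal V\subseteq C_b(\mathbb R^d)$ is *$\mathcal A$-invariant* if it contains $x\mapsto v(e^{sA}x+z)$ whenever $v\in\mathcal V$, $A\in\mathcal A$, $s\ge0$ and $z\in\mathbb R^d$. We call $\mathcal A$ *nondegenerate* if $\bigcap_{A\in\mathcal A}\ker A=\{0\}$. We call $\mathcal V$ *symmetric* if it is $\mathcal A$-invariant for some nondegenerate $\mathcal A$.

Contractions correspond to $\mathcal A=\{-I\}$. Rotations correspond to the skew-symmetric matrices, which form a nondegenerate set when $d\ge2$. Any single invertible matrix also suffices.

**Definition 5 (Blind direction).** A vector $e\ne0$ is *blind* for $\mathcal V$ if some $\rho\in\mathcal P(\mathbb R^d)$ satisfies $\rho^{te}(v)=\rho(v)$ for all $t\in\mathbb R$ and $v\in\mathcal V$.

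A class that separates probability measures has no blind direction, since $\rho^e\neq\rho$.

## 4 Convergence

Consider the functions $\cos(\xi\cdot x+b)$ with $|\xi|$ rational. They separate probability measures in every dimension. On the line, each of them eventually has the same mean under $\delta_{2\pi n!}$ as under $\delta_0$, so they do not force convergence.

One might expect the same in the plane. The frequencies form a null set, so Lévy's continuity theorem does not apply, and the uniformly closed span contains no nonzero function that vanishes at infinity. Nevertheless, rotations prevent any mass from escaping.

**Theorem 6.** *Let $\mathcal V\subseteq C_b(\mathbb R^d)$ be symmetric with no blind direction, and let $\mu_n,\mu\in\mathcal P(\mathbb R^d)$. If $\mu_n(v)\to\mu(v)$ for each $v\in\mathcal V$, then $(\mu_n)$ is tight. In particular, a symmetric class that separates probability measures determines weak convergence.*

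No uniformity over $\mathcal V$ is assumed. The idea of the proof is as follows. Mass escaping in direction $\theta$ can be seen at frequency $\xi$ only if $\xi\cdot A\theta=0$, since otherwise the flow $e^{sA}$ averages it away. To preserve the moments, however, nearly all of that mass must be seen at every low frequency present in $\mathcal V$. These requirements are incompatible.

We can now state the main result.

**Theorem 7.**

1. *Let $K$ be a compact metric space, $d\ge0$, $X$ a closed subset of $\mathbb R^d\times K$, and $\pi:X\to\mathbb R^d$ the projection. Let $\tau$ be an adversarial divergence over $X$. If $d\geq1$, suppose that $v\circ\pi$ is a feature of $\tau$ for all $v$ in some symmetric class with no blind direction. Then, for every $\mu^*$, the set $\mathrm{OPT}_{\tau,\mu^*}$ is nonempty and compact, and $\tau$ is convergent at $\mu^*$.*

2. *Let $\tau$ be an adversarial divergence over $\mathbb R^d$ that matches a symmetric class $\mathcal V$. The following are equivalent:*
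   - *(i) $\mathcal V$ has no blind direction;*
   - *(ii) $\mathrm{OPT}_{\tau,\mu^*}$ is compact for every $\mu^*$;*
   - *(iii) condition (ii) holds and $\tau$ is convergent at every target.*

   *If each $\tau(\mu^*\|\cdot)$ takes at least two finite values, these are also equivalent to convergence at every target alone. If $\tau$ is strict, every minimizing sequence converges weakly to its target.*

The next result shows that neither nondegeneracy nor moment matching can be dropped.

**Theorem 8.** *Let $d\ge1$.*

1. *For every degenerate $\mathcal A$, there is a strict IPM over $\mathbb R^d$ that matches an $\mathcal A$-invariant class and is convergent at no target.*
2. *There is a strict adversarial divergence over $\mathbb R^d$ that is invariant under rigid motions and is convergent at no target.*

Thus strictness implies convergence for all divergences matching an $\mathcal A$-invariant class *if and only if* $\mathcal A$ is nondegenerate.

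### 4.1 Example: Neural Network Discriminators

Take a feedforward network with continuous activations, whose last hidden layer has a bounded activation. The units of that layer compute a class
$$\mathcal V=\{x\mapsto g(Wx+b):\ g\in\mathcal G,\ W\in\mathcal W,\ b\in\mathbb R^k\},\qquad\mathcal G\subseteq C_b(\mathbb R^k).\tag{2}$$
Assume that $cW\in\mathcal W$ whenever $W\in\mathcal W$ and $0<c\le1$. This allows clipped, sparse or norm-bounded weight matrices. For such networks, convergence in distance needs no further hypothesis.

**Corollary 9.** *If $\tau$ matches the class (2), then $d_{\rm BL}(\mu_n,\mathrm{OPT}_{\tau,\mu^*})\to0$ for every target and every minimizing sequence. The blind directions are exactly those along which every member of $\mathcal V$ is constant.*

## 5 Rates of Convergence

When the first-layer weights are unconstrained, the discriminator can inspect every scale. We now show that one non-constant function then gives a rate, whatever its shape. For $v\in C_b(\mathbb R^d)$, define
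$$D_v^{\rm sim}(\mu,\nu)=\sup_{r>0,\ Q\in SO(d),\ z\in\mathbb R^d}\Big|\int v(rQx+z)\,d(\mu-\nu)(x)\Big|.$$
Define $D_v^{\rm aff}$ in the same way, with $rQ$ replaced by an arbitrary $d\times d$ matrix.

**Theorem 10.** *Let $d\ge2$ and let $v\in C_b(\mathbb R^d)$ be non-constant. There is $C=C(v,d)$ such that for all $\mu,\nu\in\mathcal P(\mathbb R^d)$ and $R\ge1$,*
$$d_{\rm BL}(\mu,\nu)\le CR\,D_v^{\rm sim}(\mu,\nu)^{1/d}+2\mu(|x|>R),$$
$$d_{\rm BL}(\mu,\nu)\le CR\,D_v^{\rm aff}(\mu,\nu)^{2/(d+1)}+2\mu(|x|>R).$$
*Neither exponent can be increased when $v(x)=e^{-|x|^2/2}$ and $\mu$ is uniform on the unit ball.*

Only the tail of the target $\mu$ appears. For an IPM whose class contains the relevant copies of $v$, we have $D_v\le\tau$.

In example (b), suppose that $f^*$ is $C^2$ near $x_0$, and that one interval of $t$ around $0$ is admissible for all these copies. Then the error in (1) is $O(t^2)$, and choosing $|t|=cD_v$ gives $D_v\le C\sqrt\tau$.

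## 6 Related Work

The framework, the compact convergence theorem, and the first-order argument in example (b) are due to [5]. Zhang et al. [16] removed compactness for IPMs whose discriminators span a uniformly dense subspace of $C_b(X)$. On $\mathbb R^d$, no family of Lipschitz networks has this property, because uniform limits of uniformly continuous functions are uniformly continuous.

For kernel distances, Sriperumbudur [14] gave a sufficient condition, and Simon-Gabriel et al. [12] an exact one, when the discriminators vanish at infinity. Barp et al. [2] obtain tightness from discriminators that suitably bound indicators of compact sets. Modeste and Dombry [7] study translation-invariant kernel distances. Theorems 6 and 7 need no kernel, decay or domination, and they cover non-strict objectives. The question of when copies of one set *determine* a measure is older [13]; our concern is the step from determination to convergence.

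For rates, the closest result is in [16], which builds on Bach [1]. On a ball, for the unit $\max(u,0)^\alpha$ with normalized weights, it gives the exponent $1/(\alpha+(d+1)/2)$ up to logarithms. At $\alpha=0$ this expression is our affine exponent. The exponent $1/d$ is classical for box discrepancy; see [9] for comparisons of that kind. For the max-sliced Wasserstein distance, Bobkov and Götze [4] obtained the exponent $2/(d+2)$, and Niles-Weed and Shkrob [8] proved it optimal. These results concern specific test functions, whereas Theorem 10 holds for every non-constant bounded continuous one.

Several of our tools are borrowed. The spectrum in Appendix A, and the recovery of exponentials from it, go back to Beurling [3]. Lemma 13 is related to the minimality of Meyer's bump algebra [6]. Truncating and smoothing Lipschitz test functions is standard, as in [4]. The recurrence of rational frequencies used in Theorem 8 is classical, and to our recollection a kernel example of this kind appears in [7].

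Our results do not subsume those for kernels without symmetry. They also do not address unbounded features, and they do not track how constants depend on the dimension.

## A Proof of Theorem 6

Let $\mathcal V$ be $\mathcal A$-invariant with $\mathcal A$ nondegenerate. Define its *spectrum* $\Sigma$ as the set of $\xi$ such that, for every $r>0$, some $\varphi\in\mathscr S(B(\xi,r))$ and $v\in\mathcal V$ have $\varphi*v\ne0$. This set is closed. A finite smooth partition of unity on the support of $\hat\varphi$ shows that
$$\varphi*v=0\qquad\text{for all }\varphi\in\mathscr S(\mathbb R^d\setminus\Sigma),\ v\in\mathcal V.\tag{3}$$

Fix an even Schwartz function $\kappa$ on $\mathbb R$ such that $\hat\kappa$ equals $1$ near $0$ and is supported in $(-1,1)$. In particular, $\int\kappa=1$. For $u\in\mathbb R^d$, put
$$\varphi_u(y)=\int\kappa(t)\varphi(y+tu)\,dt,\qquad\text{so that}\qquad\widehat{\varphi_u}(\zeta)=\hat\varphi(\zeta)\hat\kappa(\zeta\cdot u).\tag{4}$$

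**Lemma 11.** *For every $\varepsilon>0$, the set $\Sigma\cap B(0,\varepsilon)$ spans $\mathbb R^d$.*

*Proof.* Suppose it lies in $e^\perp$ for some $e\ne0$. Choose an even probability density $\rho\in\mathscr S(B(0,\varepsilon))$, such as the normalized square of a nonzero real even member of $\mathscr S(B(0,\varepsilon/2))$.

By (4), $\rho-\rho_{Te}\in\mathscr S(B(0,\varepsilon)\setminus e^\perp)$ for all $T>0$. By (3), for each $v\in\mathcal V$ the function $w=\rho*v$ therefore satisfies $w(y)=\int\kappa(t)w(y+tTe)\,dt$. Hence, for $a\in\mathbb R$,
$$|w(ae)-w(0)|\le\|w\|_\infty\int|\kappa(t-a/T)-\kappa(t)|\,dt\longrightarrow0\qquad(T\to\infty).$$
Since $w(ae)=\rho^{ae}(v)$, the direction $e$ is blind, a contradiction. ∎

Suppose now that $(\mu_n)$ is not tight. Compactify $\mathbb R^d$ by a sphere $\mathbb S$ at infinity, using the map $x\mapsto x/(1+|x|)$. Along a subsequence, $\mu_n$ converges weakly on this compact space to $\alpha+\lambda$. Here $\alpha$ lives on $\mathbb R^d$, $\lambda$ lives on $\mathbb S$, and $m=\lambda(\mathbb S)>0$. The finite signed measure $\sigma=\mu-\alpha$ on $\mathbb R^d$ has total mass $m$.

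**Lemma 12.** *For all $\xi\in\Sigma$ and $A\in\mathcal A$,*
$$\Big|\int e^{i\xi\cdot x}\,d\sigma(x)\Big|\le\lambda\{\theta:\ \xi\cdot A\theta=0\}.$$

*Proof.* Fix $\eta>0$ and let $Z=\{\theta\in\mathbb S:|\xi\cdot A\theta|\le2\eta\}$. For all sufficiently small $r>0$,
$$|\zeta\cdot Ae^{sA}\theta|\ge\eta\qquad\text{whenever }\zeta\in B(\xi,r),\ s\in[0,r],\ \theta\in\mathbb S\setminus Z.\tag{5}$$
For each such $r$, choose $\varphi\in\mathscr S(B(\xi,r))$ and $v\in\mathcal V$ with $w=\varphi*v\ne0$. By translating $\varphi$ and multiplying it by a complex number, we arrange that $\|w\|_\infty=1$ and $w(0)\in[1-r,1]$. Define
$$h_r(x)=\frac1r\int_0^rw(e^{sA}x)\,ds.$$
This function is continuous, and $|h_r|\le1$.

*Step 1: $\mu_n(h_r)\to\mu(h_r)$.* We have $w(e^{sA}x)=\int\varphi(y)v(e^{sA}x-y)\,dy$, and each function $v(e^{sA}\cdot-y)$ belongs to $\mathcal V$. The claim follows from Fubini's theorem and dominated convergence in $(s,y)$.

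*Step 2: $h_r(x)\to e^{i\xi\cdot x}$ as $r\to0$.* Fix a Schwartz function $\chi$ with $\hat\chi=1$ on $B(0,1)$. The function $\tilde w(x)=e^{-i\xi\cdot x}w(x)$ has Fourier support in $B(0,r)$, so $\tilde w=\tilde w*r^d\chi(r\,\cdot)$. Thus $|\nabla\tilde w|\le r\|\nabla\chi\|_1$. Since $\tilde w(0)\to1$, we get $\tilde w\to1$ locally uniformly, which proves the claim.

*Step 3: for fixed $r$, $|h_r(L\theta)|\le C/L$ for all $L\ge1$ and $\theta\in\mathbb S\setminus Z$.* Put $x=L\theta$ and $u_s=Ae^{sA}\theta/\eta$ for $s\in[0,r]$. By (4) and (5), $\varphi_{u_s}=0$. Therefore
$$\int\kappa(t)\,w(e^{sA}x+tu_s)\,dt=0.\tag{6}$$
Let $\delta=t/(\eta L)$. For $|t|\le L$, Taylor's formula gives $|e^{(s+\delta)A}x-e^{sA}x-tu_s|\le Ct^2/L$. As $w$ is Lipschitz,
$$|w(e^{(s+\delta)A}x)-w(e^{sA}x+tu_s)|\le Ct^2/L.$$
This also holds for $|t|>L$, since then $t^2/L\ge1$ and $|w|\le1$.

Shifting the interval $[0,r]$ by $\delta$ changes the integral defining $rh_r(x)$ by at most $2|\delta|$. Hence
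$$\Big|rh_r(x)-\int_0^rw(e^{sA}x+tu_s)\,ds\Big|\le\frac{C(|t|+t^2)}L,$$
where $C$ does not depend on $t$, $L$ or $\theta$. Integrate the expression inside the absolute value against $\kappa(t)\,dt$ and use (6). This proves the claim.

*Step 4: passing to the limit.* Let $R\geq1$, and let $\omega:\mathbb R^d\to[0,1]$ be continuous, compactly supported and equal to $1$ on $B(0,R)$. Then $\mu_n(\omega h_r)\to\alpha(\omega h_r)$. By Step 3,
$$|\mu_n((1-\omega)h_r)|\le\mu_n\{|x|\ge R,\ x/|x|\in Z\}+C/R.$$
The set on the right becomes closed in the compactification once we add $Z$ at infinity. The portmanteau theorem and Step 1 give
$$|\mu(h_r)-\alpha(\omega h_r)|\le\lambda(Z)+\alpha(|x|\ge R)+C/R.$$
Letting $R\to\infty$ yields $|\sigma(h_r)|\le\lambda(Z)$. Now let $r\to0$, using Step 2 and dominated convergence, and finally let $\eta\to0$. ∎

We can now finish the proof. Choose $A_1,\dots,A_k\in\mathcal A$ whose kernels intersect in $\{0\}$. Given $\varepsilon>0$, Lemma 11 provides a basis $\xi_1,\dots,\xi_d$ in $\Sigma\cap B(0,\varepsilon)$. Every $\theta\in\mathbb S$ has $\xi_l\cdot A_j\theta\ne0$ for some $l,j$. By Lemma 12,
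$$m\le\sum_{l,j}\lambda\{\theta:\xi_l\cdot A_j\theta\ne0\}\le dk\sup_{|\xi|<\varepsilon}\Big(m-\Big|\int e^{i\xi\cdot x}d\sigma\Big|\Big).$$
The last integral is continuous in $\xi$ and equals $m$ at $0$. Letting $\varepsilon\to0$ gives $m=0$, a contradiction. So $(\mu_n)$ is tight.

Every weak limit point agrees with $\mu$ on $\mathcal V$. If $\mathcal V$ separates probability measures, it follows that $\mu_n\to\mu$ weakly. ∎

## B Proof of Theorem 7

*Part 1.* Let $(\mu_n)$ be minimizing. Its images under $\pi$ form a tight sequence, by Theorem 6 if $d\ge1$ and trivially if $d=0$. Preimages of compact sets under $\pi$ are compact, so $(\mu_n)$ is tight.

For $f\in\mathcal F$, the function $y\mapsto\int f(x,y)\,d\mu^*(x)$ is bounded and continuous. Thus $\tau(\mu^*\|\cdot)$ is a supremum of weakly continuous functions, and is lower semicontinuous. By Prokhorov's theorem, every minimizing sequence has a subsequence converging to a minimizer.

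It follows that $\mathrm{OPT}_{\tau,\mu^*}$ is nonempty and compact. It also follows that no minimizing sequence has a subsequence outside an open set containing $\mathrm{OPT}_{\tau,\mu^*}$.

*Part 2.* Part 1 gives (i)⇒(iii), and (iii)⇒(ii) is immediate. Suppose $e$ is blind, with witness $\rho$. Then $(\rho^{ne})$ lies in $\mathrm{OPT}_{\tau,\rho}$ and has no convergent subsequence. This proves (ii)⇒(i).

Suppose in addition that $\tau(\rho\|\nu)$ is finite and not minimal for some $\nu$. By convexity, the sequence
$$\mu_n=(1-1/n)\rho^{ne}+\nu/n$$
is minimizing for the target $\rho$. Some $v\in\mathcal V$ has $\nu(v)\neq\rho(v)$, so no $\mu_n$ is a minimizer. The sequence has no convergent subsequence, so its range is closed. The complement of the range is an open set that contains $\mathrm{OPT}_{\tau,\rho}$ and no $\mu_n$. Hence $\tau$ is not convergent at $\rho$.

Finally, a strict divergence satisfies (ii), and therefore (iii). ∎

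## C Proof of Theorem 8

*Part 1.* Choose $e\ne0$ with $Ae=0$ for all $A\in\mathcal A$. Let $\tau$ be the IPM of
$$\mathcal V=\{q^{-1}\cos(\xi\cdot x+b):\ q\in\{1,2,\dots\},\ q\,\xi\cdot e\in\mathbb Z,\ b\in\mathbb R\}.$$
Each matrix $\exp(sA)$ fixes $e$, so its transpose preserves $\xi\cdot e$. Thus $\mathcal V$ is $\mathcal A$-invariant. The frequencies are dense and characteristic functions are continuous, so $\tau$ is strict.

Translation by $2\pi n!\,e$ fixes all members of $\mathcal V$ with $q\le n$. Therefore $\tau(\mu\|\mu^{2\pi n!e})\le2/n$ for every $\mu$, although these translates escape to infinity.

*Part 2.* Let $c(x,y)=|x-y|/(1+|x-y|^2)$. Let $\mathcal F$ consist of the functions $u(x)+w(y)\le c(x,y)$ with $u,w\in C_b(\mathbb R^d)$. By Kantorovich duality [15, Theorems 4.1 and 5.10], $\tau(\mu\|\nu)$ is the attained minimum of $\int c$ over couplings of $\mu$ and $\nu$.

Since $c\geq0$ vanishes exactly on the diagonal, $\tau$ is strict. It is invariant under rigid motions. For every $\mu$, we have $\tau(\mu\|\mu^z)\le c(0,z)\to0$ as $|z|\to\infty$. ∎

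## D Proof of Corollary 9

The class (2) is $\{-I\}$-invariant, and this is the only property we use. Let $e$ be blind with witness $\rho$. Applying Definition 5 to $v(z+c\,\cdot)$ with shift $te/c$ gives
$$\int v(z+cx+te)\,d\rho(x)=\int v(z+cx)\,d\rho(x)\qquad(0<c\le1).$$
Letting $c\to0$ shows that $v(z+te)=v(z)$. Conversely, a direction along which all $v$ are constant is blind.

The blind directions, together with $0$, therefore form a subspace. Let $P$ be the orthogonal projection onto its orthogonal complement $E$. Then $v=v\circ P$ for all $v\in\mathcal V$. The restriction of $\mathcal V$ to $E$ is $\{-I\}$-invariant, and by the same argument it has no blind direction.

Let $(\mu_n)$ be minimizing. By Theorem 6, any subsequence has a further subsequence whose images under $P$ converge weakly to some $\nu\in\mathcal P(E)$. This $\nu$ agrees with $\mu^*$ on $\mathcal V$.

By Skorokhod's representation theorem and the gluing lemma, there are $X_n\sim\mu_n$ and $Y_n\sim\nu$ with $PX_n-Y_n\to0$ in probability. The law of $X_n-PX_n+Y_n$ projects to $\nu$, so it belongs to $\mathrm{OPT}_{\tau,\mu^*}$. Its distance from $\mu_n$ is at most $\mathbb E\min(2,|PX_n-Y_n|)$, which tends to $0$. As the original subsequence was arbitrary, the claim follows. ∎

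## E Proof of Theorem 10

Fix $\mu,\nu$ and one of the two cases. For bounded continuous $h$, possibly complex, write $[h]$ for $D_h^{\rm sim}(\mu,\nu)$ or $D_h^{\rm aff}(\mu,\nu)$ accordingly. This is a seminorm, and
$$|\mu(h)-\nu(h)|\le[h]\le2\|h\|_\infty.$$
It is unchanged by composing $h$ with a similarity. In the affine case, it does not increase under composition with any affine map. By Fubini's theorem it satisfies the triangle inequality for integrals, and in particular $[\varphi*h]\le\|\varphi\|_1[h]$. No constant below depends on $\mu$ or $\nu$.

Fix a real radial Schwartz function $\chi$ with $\hat\chi=1$ for $|\xi|\le1$ and $\hat\chi=0$ for $|\xi|\ge2$. For $f\in L^1$ and $j\in\mathbb Z$, put
$$P_jf=2^{jd}\chi(2^j\cdot)*f,\qquad f_j=P_jf-P_{j-1}f.$$
Then $P_jf\to0$ uniformly as $j\to-\infty$.

**Lemma 13.** *For $f\in L^1$ we have $[f_j]\le C2^{jd}\|f_j\|_1[v]$. For every Schwartz function $f$ we have $[f]\le C_f[v]$.*

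*Proof.* There is a point $z$ such that the mean $M(r)$ of $v$ over the sphere of radius $r$ about $z$ is not constant in $r>0$. Otherwise $v$ would have the mean value property, and a bounded harmonic function is constant.

Let $a\in C_c^\infty(0,\infty)$ be a probability density, and set
$$h(x)=\int_0^\infty\!\!\int_{SO(d)}v(z+tQx)\,dQ\;a(t)\,dt=\int_0^\infty M(t|x|)\,a(t)\,dt.$$
Then $h$ is bounded, continuous and radial, and $[h]\le[v]$. We take $a$ concentrated near $1$, so that $h$ is non-constant. For $x\neq0$, differentiating
$$h(x)=\int M(s)\,a(s/|x|)\,|x|^{-1}\,ds$$
gives $|\partial^\beta h(x)|\le C_\beta|x|^{-|\beta|}$.

Let $G(x)=e^{-|x|^2}$ and $k=(\Delta^dG)*h$, so that $[k]\le C[v]$. The function $h$ is the sum of a bounded compactly supported function and a smooth function whose $d$-th Laplacian is $O((1+|x|)^{-2d})$. Hence $k\in L^1$. Also $k\ne0$, since otherwise $\hat h$ would be supported at the origin, making $h$ a bounded polynomial.

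Thus $\hat k$ is real, radial and continuous, and is nonzero on some sphere of positive radius. Choose $\psi\in\mathscr S(\mathbb R^d\setminus\{0\})$ with $\hat\psi=1$ for $\frac12\le|\xi|\le2$. By compactness, a finite sum $H$ of dilates of $k*k$ has $\hat H>0$ on the support of $\hat\psi$. Moreover $[H]\le C[v]$.

Wiener's lemma [10] states that if $H\in L^1$ and $\hat H$ has no zero on a compact set, then $1/\hat H$ agrees there with the Fourier transform of an $L^1$ function. So $\psi=\varphi*H$ for some $\varphi\in L^1$, and $[\psi]\le C[v]$.

The first claim now follows from $f_j=f_j*2^{jd}\psi(2^j\cdot)$. For Schwartz $f$, the series $\sum_jf_j$ converges uniformly to $f$, and $\sum_j2^{jd}\|f_j\|_1<\infty$. This gives the second claim. ∎

Set $p=d-1$ in the similarity case and $p=(d-1)/2$ in the affine case.

**Lemma 14.** *If $f$ is $1$-Lipschitz and vanishes outside $B(0,2)$, then $[f_j]\le C2^{jp}[v]$ for all $j\in\mathbb Z$.*

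*Proof.* The kernel defining $f_j$ has integral zero, so $\|f_j\|_1\le C2^{-j}\|\nabla f\|_1\le C2^{-j}$. Lemma 13 gives $[f_j]\le C2^{j(d-1)}[v]$. This settles the similarity case, and the affine case for $j\le0$.

Consider the affine case with $j>0$. Fix a Schwartz function $\phi$ on $\mathbb R$ with $\hat\phi=1$ on $[-2,2]$. Apply Lemma 13 to $\phi(x_1)e^{-x_2^2-\dots-x_d^2}$, and compose with $x\mapsto(w\cdot x+b,0,\dots,0)$. This gives $[\phi(w\cdot x+b)]\le C[v]$, uniformly in $w$ and $b$.

Fourier inversion in polar coordinates gives
$$f_j(x)=c_d\int_{\mathbb S}g_\theta(\theta\cdot x)\,d\theta,\qquad\text{where }\ \widehat{g_\theta}(t)=|t|^{d-1}\widehat{f_j}(t\theta).$$
Each $\widehat{g_\theta}$ is smooth and supported in $2^{j-1}\le|t|\le2^{j+1}$. Hence $g_\theta=g_\theta*2^j\phi(2^j\cdot)$, and
$$[f_j]\le C2^j[v]\int_{\mathbb S}\|g_\theta\|_{L^1(\mathbb R)}\,d\theta.\tag{7}$$

By Cauchy–Schwarz and Plancherel, $\|g_\theta\|_1^2\le C\int(|\widehat{g_\theta}|^2+|\widehat{g_\theta}'|^2)\,dt$. On the support of $\widehat{g_\theta}$, both $|\widehat{g_\theta}(t)|$ and $|\widehat{g_\theta}'(t)|$ are at most $C2^{j(d-1)}(|\hat f|+|\nabla\hat f|)(t\theta)$. Returning to Cartesian coordinates,
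$$\int_{\mathbb S}\|g_\theta\|_1^2\,d\theta\le C2^{j(d-3)}\int|\xi|^2\big(|\hat f|^2+|\nabla\hat f|^2\big)\,d\xi\le C2^{j(d-3)}.$$
The last step holds because the gradients of $f$ and of each $x_lf$ are bounded in $L^2$. Applying Cauchy–Schwarz in (7) gives $[f_j]\le C2^{j(d-1)/2}[v]$. ∎

*Upper bounds.* Let $f$ be as in Lemma 14. Since $p>0$, for every $J\in\mathbb Z$ we have
$$[f]\le2\|f-P_Jf\|_\infty+\sum_{j\le J}[f_j]\le C\big(2^{-J}+2^{Jp}[v]\big).$$
Optimizing over $J$ gives $[f]\le C[v]^{1/(p+1)}$. By scaling, $[f]\le CR[v]^{1/(p+1)}$ for every $2$-Lipschitz $f$ that vanishes outside $B(0,2R)$.

Let $\omega(x)=\min\{1,(2-|x|/R)_+\}$. If $\|g\|_\infty\le1$ and $\mathrm{Lip}(g)\le1$, this bound applies to both $g\omega$ and $\omega$. Moreover,
$$|\mu(g)-\nu(g)|\le[g\omega]+\mu(1-\omega)+\nu(1-\omega)\le[g\omega]+[\omega]+2\mu(|x|>R).$$
This proves both inequalities.

*Optimality.* Let $v(x)=e^{-|x|^2/2}$ and let $\mu$ be uniform on the unit ball. Fix a nonzero smooth odd real function $a$ supported in $\{\frac14<|x|<\frac12\}$. In the similarity and affine cases respectively, put
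$$q_N(x)=a(x)\cos(Nx_1),\qquad q_N(x)=a(x)\,N^{(d-1)/2}\int_{\mathbb S}e^{iN\theta\cdot x}\,d\theta.$$
As $|y|\to\infty$, the standard Bessel asymptotics [11, Chapter VIII] give
$$\int_{\mathbb S}e^{i\theta\cdot y}d\theta=c_d|y|^{-(d-1)/2}\cos\Big(|y|-\tfrac{(d-1)\pi}4\Big)+O(|y|^{-(d+1)/2}),$$
and the gradient of this integral is $O(|y|^{-(d-1)/2})$.

In both cases, therefore, $q_N$ is real and odd, and for large $N$ it satisfies $|q_N|\le C$, $|\nabla q_N|\le CN$ and $\int q_N^2\ge c$. For a small fixed $c_0>0$, the measure $\nu=\mu+c_0q_N\,dx$ is a probability measure. Testing against $q_N/(CN)$ gives $d_{\rm BL}(\mu,\nu)\ge c/N$. It remains to show that $[v]\le CN^{-(p+1)}$.

In the similarity case, a derivative of order $l\le d$ of $v(rQx+z)$ has $L^1$ norm on the unit ball at most $C\min(r^l,r^{l-d})\le C$. Integrating by parts $d$ times in $x_1$ gives $[v]\le CN^{-d}$.

In the affine case, $\int_{\mathbb S}(1+|\xi-N\theta|)^{-d}d\theta\le CN^{1-d}$ uniformly in $\xi$. Together with the rapid decay of $\hat a$, this gives
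$$|\widehat{q_N}(\xi)|\le CN^{-(d-1)/2}\big(1+\big||\xi|-N\big|\big)^{-2}.$$
Write $v(Wx+z)=\mathbb E\,e^{iY\cdot(Wx+z)}$ with $Y$ standard Gaussian. Then
$$\Big|\int v(Wx+z)\,q_N(x)\,dx\Big|\le CN^{-(d-1)/2}\;\mathbb E\big(1+\big||W^{\mathsf T}Y|-N\big|\big)^{-2}.$$

Given the direction of $Y$, we have $|W^{\mathsf T}Y|=b|Y|$ for a constant $b\ge0$. If $b>0$, the density of $b|Y|$ at $u>0$ is at most $C/u$, uniformly in $b$. Values below $N/2$ contribute $O(N^{-2})$ to the expectation, and the remaining values contribute $O(N^{-1})$. Hence $[v]\le CN^{-(d+1)/2}$.

Letting $N\to\infty$ rules out every exponent larger than $1/(p+1)$. ∎
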